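# Reinforcement Learning from Partial Observation: A Reduction to Supervised Learning under Local Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider partially observed Markov decision processes (POMDPs) with $S$ latent states and an arbitrary observation space. The learner never sees a trajectory. Each episode yields one locally private message, a form of access that is polynomially equivalent to statistical queries. For every family of invertible sensors, we reduce reinforcement learning to the regression of a binary label on a single observation. The overhead is polynomial in the usual parameters and in the *ambiguity* of the sensors, which is the covering number of the posteriors that one observation can induce. No feature map, model of the observation law, or reachability condition is needed. Regression is also necessary, so this characterizes private learnability whenever the ambiguity is polynomial. The dependence on ambiguity is unavoidable: some POMDPs with known dynamics and known likelihood ratios need $2^{\Omega(S)}$ private episodes but only $O(S)$ ordinary ones. It disappears if regression is replaced by density estimation. For block MDPs the reduction runs in polynomial time, so any efficient statistical query algorithm for regression yields efficient reinforcement learning.

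The reduction has three parts: (i) discriminators read off from a supervised learner that is run on random labels, (ii) summaries of the observations that preserve the dependence among three consecutive steps, and (iii) optimistic planning over a model together with a rule that translates real observations into observations of that model.

## 1 Introduction

Sample-efficient algorithms for POMDPs with invertible sensors mostly follow one of two approaches. Likelihood methods allow general function classes, but they read whole trajectories and need a model of the observation law (Liu et al., 2022, 2023; Chen et al., 2023). Moment methods use only averages of bounded functions of three consecutive observations (Jin et al., 2020; Cai et al., 2022). Such averages can be collected from users who release one randomized bit each. However, the functions must be given in advance, either as the indicators of a finite alphabet or through a known basis for the observation densities.

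It is natural to ask what should replace that basis. The least one can require is that supervised learning from one observation be possible with the same kind of access. Two obstacles separate this requirement from reinforcement learning. First, there are no labels. The state shows itself only through the dependence between observations, and to detect this dependence one seems to need a good feature already. Even for block MDPs, where the observation determines the state, there is no efficient black-box reduction to regression (Golowich et al., 2024). Second, an agent in a POMDP has to anticipate how useful its future observations will be. This depends on the law of the posterior, which regression does not provide.

We show that the first obstacle can always be removed and that the second is real. There are four results.

1. Private regression implies private reinforcement learning, with overhead polynomial in the ambiguity of the sensors (Theorem 4.1). The converse holds for every sensor family (Proposition 4.2).
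2. The number of episodes can be proportional to the ambiguity, even when all other parameters are polylogarithmic in it (Theorem 4.3).
3. Private density estimation for one labeled observation implies private reinforcement learning at any ambiguity. It is equivalent to learning the whole controlled process in total variation (Theorem 4.4). This covers high-dimensional Gaussian sensors with unknown, well-conditioned means.
4. For block MDPs the reduction preserves polynomial running time (Theorem 4.5). This is informative without privacy as well: exploration can be computationally harder than prediction only if prediction has no efficient statistical query algorithm.

Our polynomials have large degree. Outside block MDPs, the planning step is not computationally efficient.

### 1.1 Related Work

Our starting point is Cai et al. (2022), who extend the observable operator method of Jin et al. (2020) to infinite spaces with known bases. Our residual operator, value decomposition and state-dependent error are adapted from their analysis. Liu et al. (2023) and Chen et al. (2023) remove the known basis by maximum likelihood, at a cost given by the entropy of a class of observation densities. Theorem 4.3 shows that bounded entropy is not enough under local privacy.

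Locally private reinforcement learning has been studied for tabular MDPs (Garcelon et al., 2021; Qiao and Wang, 2023; Richard, 2026) and linear mixture MDPs (Liao et al., 2021). In these works the state is observed. Chen and Rakhlin (2025) describe private and query-based decision making through a general minimax coefficient. We know of no earlier polynomial guarantee for locally private learning of POMDPs.

For block MDPs, Misra et al. (2020) learn a state abstraction by classifying pairs of observations, and our summaries play a similar role. Golowich et al. (2024) separate exploration from regression on one observation. Rohatgi and Foster (2025) identify regression on *two* observations as a minimal oracle for exploration. Our reduction is consistent with these results because it inspects the queries of the regression algorithm as well as its output. The idea of running a statistical query learner on uninformative labels to obtain weak features is due to Blum et al. (1994).

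### 1.2 Notation

We write $[n]=\{1,\dots,n\}$, $e_s$ for a coordinate vector, and $\Delta([S])$ for the probability simplex. The norm $\|\cdot\|$ is the $\ell^1$-norm of a vector and the total mass of a signed or vector-valued measure. Total variation distance is $\mathrm{TV}=\frac12\|\cdot\|$. We write $\langle g,m\rangle=\int g\,dm$. Maps and kernels act on measures by pushforward. A signed kernel of norm at most $B$ also has norm at most $B$ when applied to some coordinates of a product space. Inequalities between vectors are entrywise.

## 2 Background

### 2.1 POMDPs and Local Privacy

A POMDP has states $[S]$ with $S\ge2$, an action set $\mathcal A$ of size $A$, a standard Borel observation space $\mathcal O$, and horizon $H$. An episode starts from $s_1\sim\mu$. At step $h$ the agent sees $o_h\sim\mathcal E_h(\cdot|s_h)$, earns $r_h(o_h)\in[0,1]$, and chooses $a_h$. Then $s_{h+1}\sim\mathcal T_h(\cdot|s_h,a_h)$. The functions $r_h$ are known, and policies may depend on the entire history.

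We call $\mathcal E_h$ a *sensor* and write $\mathbb O_hx=\sum_sx_s\mathcal E_h(\cdot|s)$. All sensors belong to a known family $\mathfrak E$, which may be nonparametric. The set $\Theta$ consists of all $\theta=(\mu,\mathcal T,\mathcal E)$ with sensors in $\mathfrak E$, and $\theta^*\in\Theta$ is the true model. Let $J(\theta,\pi)$ be the expected total reward and $J^*=\sup_\pi J(\theta^*,\pi)$.

**Assumption 2.1 (Invertible Sensors).** Each $\mathcal E\in\mathfrak E$ has a function $Z:\mathcal O\to\mathbb R^S$ with $\|Z(o)\|\le\gamma$ for all $o$ and $\int Z(o)\,\mathcal E(do|s)=e_s$ for all $s$.

We fix one such $Z$ for each sensor. In a *block MDP* the measures $\mathcal E(\cdot|s)$ are mutually singular, and one can take $\gamma=1$.

To avoid boundary cases, we add steps $-1$, $0$ and $H+1$. Each has one state, one blank observation, no reward, and $Z\equiv1$. We set $\mathcal T_0=\mu$.

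**Local Privacy:** Fix $\alpha\in(0,1]$. A *channel* is a Markov kernel $\mathcal K$ into a countable set such that $\mathcal K(\omega|u)\le e^\alpha\mathcal K(\omega|u')$ for all $\omega,u,u'$. Before each episode, a private algorithm chooses a policy and a channel based on the earlier messages. A new user runs the policy, applies the channel to the trajectory, and sends only the output.

For a statistic $\psi\in[-1,1]$, *randomized response* sends a sign with mean $\tanh(\alpha/2)\psi$. By Hoeffding's inequality, $O(\log(2/\delta)/(\alpha\zeta)^2)$ users then give $\mathbb E\psi$ to accuracy $\zeta$ with probability $1-\delta$. Hence every statistical query algorithm (Kearns, 1998) can be run privately with polynomial overhead. The converse simulation is due to Kasiviswanathan et al. (2011), and our proofs do not use it.

### 2.2 Supervised Learning from One Observation

A *one-step instance* consists of $\mathcal E\in\mathfrak E$, a prior $w\in\Delta([S])$, and $x\in\mathbb R^S$ with $|x|\le w$. Each user holds a pair $(o,y)$. It is generated by drawing $s\sim w$ and then, independently given $s$, an observation $o\sim\mathcal E(\cdot|s)$ and a label $y\in\{\pm1\}$ with mean $x_s/w_s$. The law of $(o,y)$ is determined by
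$$\nu=\mathbb Ow,\qquad m=\mathbb Ox=\mathbb E[y;\,o\in\cdot\,].$$
A *protocol* chooses channels sequentially and applies each to one user's pair. Fix $D,c\ge1$ and let $n(\xi)=\lceil(D/\xi)^c\rceil$. We use one of the following two assumptions at a time.

**Assumption 2.2 (Private Regression).** For each $\xi\in(0,1/4]$ there is a protocol with $n(\xi)$ users that, on every instance, outputs $\hat f:\mathcal O\to[-1,1]$ with $\|\hat f\nu-m\|\le\xi$ with probability at least $1-\xi$.

**Assumption 2.3 (Private Estimation).** The same holds for a protocol that outputs a signed measure $\hat m$ with $\|\hat m-m\|\le\xi$.

Note that $\|\hat f\nu-m\|=\mathbb E|\hat f(o)-\mathbb E[y|o]|$. Thus regression does not require learning the law of $o$. Appendix A gives examples of both assumptions.

**Definition 2.4 (Ambiguity).** $\mathcal N(\xi)$ is the least $N$ with the following property. For every $\mathcal E\in\mathfrak E$ and every prior, there are $N$ points in $\Delta([S])$ such that the expected distance from the posterior $\mathbb P(s=\cdot\,|o)$ to the nearest of them is at most $\xi$.

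Block MDPs have $\mathcal N\le S$. If each observation is compatible with at most $k$ states, a volume argument gives $\mathcal N(\xi)\le(3S/\xi)^k$.

## 3 Algorithm

Section 3.1 obtains discriminators without labels. Section 3.2 uses them to summarize the observations, and Section 3.3 explores with the summaries.

### 3.1 Discriminators from Random Labels

Suppose that users hold observations with law $\mathbb Ow$. Give each a fair coin as a label, and run the protocol of Assumption 2.2 or 2.3 at accuracy $\xi$. Discard its output. Instead, pick one of the $n=n(\xi)$ channels it used, uniformly at random. Call it $\mathcal K$, draw $\omega\sim\mathcal K(\cdot|u_0)$ for a fixed input $u_0$, and set
$$g(o)=\frac{\mathcal K(\omega|o,+1)-\mathcal K(\omega|o,-1)}{3\,\mathcal K(\omega|u_0)}. \tag{3.1}$$
Privacy gives $|g|\le1$. Let $G$ be a list of $q(\xi)=\lceil2(n/\xi)^4\log(2S^2/\xi)\rceil$ such functions from independent runs.

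**Lemma 3.1 (Discriminators).** With probability at least $1-\xi$, every $x$ with $|x|\le w$ satisfies
$$\|\mathbb Ox\|\le2\xi+2n\sum_{g\in G}|\langle g,\mathbb Ox\rangle|. \tag{3.2}$$

The proof is in Appendix B.1. The reason is that the protocol would have noticed if the labels had depended on the state. Its channels must therefore be sensitive to every such dependence.

### 3.2 Summaries of Consecutive Observations

Fix a policy $\bar\pi$ and let $\mathcal I=\{0,\dots,H\}\times\mathcal A^2$. In an *exploration episode*, the learner draws $i=(h,a,a')$ uniformly from $\mathcal I$. The user follows $\bar\pi$ until $o_{h-1}$ appears, plays $a$ and $a'$, and plays a fixed action afterwards. Let $w_l$ be the law of $s_l$ in such an episode, and let
$$\rho_i=\mathbb P\bigl(\text{the index is }i,\ (o_{h-1},o_h,o_{h+1})\in\cdot\,\bigr).$$
The two forced actions do not depend on the observations. Hence
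$$\rho_i=(\mathbb O_{h-1}\otimes\mathbb O_h\otimes\mathbb O_{h+1})W_i, \tag{3.3}$$
where $W_i\ge0$ has marginals at most $w_{h-1},w_h,w_{h+1}$.

A *lift* of a surjection $\phi:\mathcal O\to\mathcal U$ is a Markov kernel $R$ such that $R(\cdot|u)$ is supported on $\phi^{-1}(u)$. Fix a reward resolution $\kappa\in(0,1]$.

**Definition 3.2 (Summary).** A *$\beta$-summary* consists of surjections $\phi_l:\mathcal O\to\mathcal U_l$ and signed measures $\hat\rho_i$ such that:

- (a) $r_l$ varies by at most $\kappa$ on each fiber of $\phi_l$;
- (b) $\|\hat\rho_i-(\phi_{h-1}\otimes\phi_h\otimes\phi_{h+1})\rho_i\|\le\beta$ for all $i=(h,a,a')$;
- (c) there are lifts $R_l^*$ such that applying $R^*_l\phi_l$ to the step-$l$ coordinate of any $\rho_i$ changes it by at most $\beta$ in norm.

At the added steps all maps are trivial. The lifts $R_l^*$ appear only in the analysis.

**Construction:** We use three accuracies $\xi_1>\xi_2>\xi_3$, specified in Appendix B.2. For each $l\in[H]$, apply Section 3.1 to $o_l$ to obtain lists $G_l$ and $G'_l$ at accuracies $\xi_1$ and $\xi_2$. At the added steps both lists consist of the constant $1$.

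Next, fix $l\in[H]$. Consider every index $i$ whose triple contains step $l$, and call its other steps $l'<l''$. For every $g\in G_{l'}$ and $g'\in G'_{l''}$, run the protocol at accuracy $\xi_3$ on $(o_l,y)$, where $y$ is a sign with conditional mean
$$\mathbf 1\{\text{the index is }i\}\,g(o_{l'})\,g'(o_{l''}). \tag{3.4}$$
Thus the discriminators of two steps supply labels for the third.

Under Assumption 2.2, stack the resulting predictors into a vector $\hat F_l(o)$. Round it on a randomly shifted grid of width $\sqrt{\xi_3}$, and hash the cell into a small alphabet. The map $\phi_l$ records this hash and $\lceil r_l(o)/\kappa\rceil$. Estimate the finite tables $\hat\rho_i\ge0$ by randomized response.

Under Assumption 2.3, let $\phi_l$ be the identity. Fit a subspace of dimension at most $S$ to the measures returned for step $l$. Estimate the coefficients of $\rho_i$ in the tensor product of these subspaces by randomized response.

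**Lemma 3.3 (Private Summaries).** Let $0<\beta\le\delta_0\le1/4$ and $Y=2DSAH/(\alpha\beta\kappa)$. With probability at least $1-5H\delta_0$, the construction returns a $\beta$-summary. For a constant $C$ depending only on $c$:

- under Assumption 2.2 it uses at most $(Y\mathcal N(Y^{-C}))^C$ episodes, and $|\mathcal U_l|\le\lceil\mathcal N(Y^{-C})^2/\delta_0\rceil(1/\kappa+2)$;
- under Assumption 2.3 it uses at most $Y^C$ episodes.

The proof is in Appendix B.2.

### 3.3 Exploration via Optimistic Translation

For $\theta\in\Theta$ and a signed measure $\sigma$ on pairs of observations, define the vector-valued measure
$$(\mathbb D^\theta_{h,a}\sigma)(do)=\sum_s\mathcal E^\theta_h(do|s)\,\mathcal T^\theta_h(\cdot|s,a)\int[Z_h^\theta(v)]_s\,\sigma(dv,dv')-\int_{v'}Z^\theta_{h+1}(v')\,\sigma(do,dv'). \tag{3.5}$$
This is a signed kernel of norm at most $2\gamma$. It annihilates the law of $(o_h,o_{h+1})$ under $\theta$ and action $a$, from any state $s_h=s$. Indeed, both terms then equal $\mathcal E_h^\theta(do|s)\mathcal T_h^\theta(\cdot|s,a)$.

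A summary need not determine the law of the observations, so a policy that is optimal for a candidate model may be useless on real observations. We therefore translate. Given lifts $R=(R_l)$ and a deterministic policy $\pi$, the policy $\pi^R$ draws $\tilde o_h\sim R_h(\cdot|\phi_h(o_h))$ at each step and applies $\pi$ to the translated history.

**Exploration Phase:** In round $t$, build a summary for the uniform mixture $\bar\pi_t$ of $\pi_0,\dots,\pi_{t-1}$.

**Planning Phase:** Form the confidence set
$$\Theta_t=\Bigl\{(\theta,R):\ \bigl\|\bigl(\mathrm{Id}\otimes\mathbb D^\theta_{h,a'}(R_h\otimes R_{h+1})\bigr)\hat\rho_{h,a,a'}\bigr\|\le6\gamma\beta\ \text{ for all }(h,a,a')\in\mathcal I\Bigr\}. \tag{3.6}$$
Choose $(\theta,R)\in\Theta_t$ and a deterministic $\pi$ that maximize $J(\theta,\pi)$ to within $\kappa$, and set $\pi_t=\pi^R$.

> **Algorithm 1** (Optimistic Translation)
>
> 1. Set $T=HS+1$ and let $\pi_0$ be any policy.
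> 2. For $t=1,\dots,T$, run the exploration phase and then the planning phase.
> 3. Estimate each $J(\theta^*,\pi_t)$ to accuracy $\epsilon/4$ by randomized response.
> 4. Output the policy with the largest estimate.

Every user applies one channel to a randomized function of the trajectory, so the algorithm is private.

## 4 Theory

Section 4.1 states the results, and Section 4.2 gives the three lemmas behind the upper bounds.

### 4.1 Sample Efficiency

Let $\epsilon,\delta\in(0,1)$ and $X=2DSAH\gamma/(\alpha\epsilon\delta)$. Below, $C$ depends only on $c$.

**Theorem 4.1 (Regression Suffices).** Under Assumptions 2.1 and 2.2, Algorithm 1 with the parameters (C.1) outputs an $\epsilon$-optimal policy with probability at least $1-\delta$. It uses at most
$$\bigl(X\cdot\mathcal N(X^{-C})\bigr)^C$$
episodes.

The benchmark is the best history-dependent policy on the raw observations. The transitions are arbitrary, and the entropy of $\mathfrak E$ does not appear. The hypothesis on regression cannot be weakened.

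**Proposition 4.2 (Converse).** Consider two-step POMDPs whose first sensor lies in $\mathfrak E$ and whose second sensor is noiseless.

- (i) If a private algorithm finds a $\xi^2/8$-optimal policy in all such POMDPs with $\lceil2/\xi\rceil+1$ actions, then regression to accuracy $\xi$ is possible.
- (ii) If a private algorithm learns their trajectory law to total variation $\xi/2$, then estimation to accuracy $\xi$ is possible.

In both cases the number of users and the success probability are unchanged.

So, for families with polynomial ambiguity, private reinforcement learning is polynomially equivalent to private regression. This includes all block MDPs, and all families in which an observation is compatible with boundedly many states. In general the equivalence fails.

**Theorem 4.3 (Ambiguity Is Necessary).** For every $n\ge3$ there is a class of POMDPs with $S=4n+4$, $A=2$ and $H=3n+1$ that has the following properties.

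- Assumption 2.1 holds with $\gamma=O(n^2)$. Assumption 2.2 holds with $D=\mathrm{poly}(n/\alpha)$ and an absolute constant $c$. The ambiguity is at most $2^n+S$.
- The models differ only in one sensor, and its likelihood ratios between states are known.
- Let $\epsilon=1/(40n+10)$. Any private algorithm that finds an $\epsilon$-optimal policy with probability $2/3$ in every model needs at least $2^n/(60\alpha^2)$ episodes.
- Without privacy, $O(n)$ episodes suffice.

In this class the learner knows what every observation means, and lacks only how often each one occurs. Estimation supplies that information.

**Theorem 4.4 (Estimation Suffices).** Under Assumptions 2.1 and 2.3, Algorithm 1 outputs an $\epsilon$-optimal policy with probability at least $1-\delta$ using at most $X^C$ episodes. With the same cost and probability, a variant outputs a model whose trajectory law is within total variation $\epsilon$ of the true law under every policy.

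Call a regression protocol *efficient* if running it, sampling from and evaluating its channels, and evaluating its output all take time at most $(D/\xi)^c$.

**Theorem 4.5 (Block MDPs in Polynomial Time).** For block MDPs with an efficient regression protocol, there is a private algorithm that outputs an $\epsilon$-optimal policy with probability at least $1-\delta$ in time $X^C$. In particular, a polynomial-time statistical query algorithm for regression, with inverse-polynomial tolerance, yields a polynomial-time reinforcement learning algorithm.

### 4.2 Proof Sketch

Fix a round, a model $\theta$ and lifts $R$. Let $\sigma_{s,a,a'}$ be the true law of $(o_h,o_{h+1})$ when $s_{h-1}=s$ and the actions $a,a'$ are forced. Define
$$\tilde{\mathbb D}_{h,a'}=\mathbb D^\theta_{h,a'}(R_h\phi_h\otimes R_{h+1}\phi_{h+1}),\qquad \mathrm{err}_h(s)=\sum_{a,a'}\|\tilde{\mathbb D}_{h,a'}\sigma_{s,a,a'}\|\le2\gamma A^2.$$
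The first lemma compares the candidate model with the translated true process.

**Lemma 4.6 (Translated Value Decomposition).** Let $\pi$ be deterministic and let $\Phi$ be a $[0,1]$-valued function of the trajectory $\tau$. With $\tilde\tau$ the translated trajectory,
$$\bigl|\mathbb E_{\theta,\pi}\Phi(\tau)-\mathbb E_{\theta^*,\pi^R}\Phi(\tilde\tau)\bigr|\le\sum_{h=0}^H\mathbb E_{\theta^*,\pi^R}\,\mathrm{err}_h(s_{h-1}).$$

The second controls the errors under the exploration policy.

**Lemma 4.7 (Confidence Set).** If round $t$ produces a $\beta$-summary, then $(\theta^*,R^*)\in\Theta_t$. Moreover, every member of $\Theta_t$ satisfies, for all $h$,
$$\mathbb E_{\theta^*,\bar\pi_t}\,\mathrm{err}_h(s_{h-1})\le10\gamma^2A^2|\mathcal I|\beta.$$

The third transfers this bound to one of the planned policies. It involves only the true states, so the summaries may change from round to round.

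**Lemma 4.8 (A Covered Round).** For any policies $\pi_0,\dots,\pi_T$ and any $\eta\in(0,1)$, there is a $t\in[T]$ such that, for all steps $h$ and all functions $e$ with values in $[0,B]$,
$$\mathbb E_{\theta^*,\pi_t}e(s_h)\le S\eta B+(T/\eta)\,\mathbb E_{\theta^*,\bar\pi_t}e(s_h).$$

Appendix C deduces the upper bounds and the converse, Appendix D proves these three lemmas, and Appendix E proves the lower bound.

## A Examples: Privately Learnable Sensors

We use the following form of Auerbach's lemma. A finite-dimensional space of signed measures has a basis $\psi_k$ with $\|\psi_k\|=1$, and functions $\chi_k$ with $|\chi_k|\le1$ and $\langle\chi_k,\psi_{k'}\rangle=\mathbf 1\{k=k'\}$. The functions $\chi_k$ are obtained by extending the dual basis to $L^1$ of a dominating measure.

**Known Basis:** Suppose that all emissions lie in a known $d$-dimensional space, as for a finite alphabet or the linear emissions of Cai et al. (2022). Then $m=\sum_k\psi_k\,\mathbb E[y\chi_k(o)]$. Estimating these $d$ means gives Assumption 2.3 with $D=\mathrm{poly}(d/\alpha)$.

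**Gaussians with Unknown Means:** Let $\mathcal E(\cdot|s)=N(\mu_s,I_d)$. Suppose that the matrix $M=(\mu_1,\dots,\mu_S)$ has $S$ singular values in $[1/B,B]$. Here "poly" means polynomial in $d,S,B$. Assumption 2.1 holds with $\gamma=\mathrm{poly}$: truncate $M^+o$ at a polynomial radius and correct by the inverse of its mean matrix, which is close to the identity.

For Assumption 2.3 it suffices to estimate the two positive measures $\mathbb O(w\pm x)/2$. Truncated Hermite polynomials give the moments of degree at most four of each mixing measure to accuracy $\zeta$, from $\mathrm{poly}(d,S,B,1/(\alpha\zeta))$ users. Output any admissible mixture that matches them. With $\ell=M^+t$, the nonnegative quartic
$$p(t)=\|t-M\ell\|_2^2+\sum_s\ell_s^2(\ell_s-1)^2+\Bigl(\sum_s\ell_s-1\Bigr)^2$$
vanishes at the true means. Its integral under the fitted mixing measure is thus at most $\mathrm{poly}\cdot\zeta$. For small $\zeta$, the condition $p(t)\le\sqrt\zeta$ places $t$ within $\mathrm{poly}\cdot\zeta^{1/4}$ of a true mean. By Markov's inequality this covers all but $\mathrm{poly}\cdot\sqrt\zeta$ of the fitted mass. Integrating the functions $\ell_s$ matches the weights. Finally, $\|N(t,I_d)-N(t',I_d)\|\le\|t-t'\|_2$, so the error is at most $\mathrm{poly}\cdot\zeta^{1/4}$.

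**Arbitrary Observation Laws:** Let $\mathcal O=[L]\times\mathcal O'$. Suppose that the posterior depends only on which of $k$ unknown intervals contains the first coordinate. Then $\mathcal N\le k$. Bisect $[L]$ recursively using estimated masses, until each cell is a single point or has mass at most $\xi/(4k)$. This produces $O(k\log L/\xi)$ cells, and those containing a breakpoint have total mass at most $\xi/4$. Estimating the mean label in each cell gives Assumption 2.2 with $D=\mathrm{poly}(k\log L/\alpha)$.

## B Proofs for Section 3

### B.1 Proof of Lemma 3.1

Fix $x$ with $|x|\le w$. Let $P_0$ and $P_x$ be the laws of the protocol's transcript, including its internal randomness, on the instances $(w,0)$ and $(w,x)$. The laws of $(o,y)$ in these instances differ by $\frac y2\mathbb Ox$. For a fixed channel $\mathcal K$, the two message laws therefore have total variation distance
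$$\frac14\sum_\omega\bigl|\langle\mathcal K(\omega|\cdot,+1)-\mathcal K(\omega|\cdot,-1),\mathbb Ox\rangle\bigr|=\frac34\,\mathbb E_{\omega\sim\mathcal K(\cdot|u_0)}|\langle g,\mathbb Ox\rangle|.$$
Couple the two runs until their first differing message. This gives $\mathrm{TV}(P_0,P_x)\le n\,\mathbb E|\langle g,\mathbb Ox\rangle|$, with $g$ distributed as in (3.1).

If $\|\mathbb Ox\|>2\xi$, no output is $\xi$-accurate for both instances. Then $\mathrm{TV}(P_0,P_x)\ge1-2\xi\ge1/2$. Since $\|\mathbb Ox\|\le1$, in every case
$$\|\mathbb Ox\|\le\max\{2\xi,\ 2n\,\mathbb E|\langle g,\mathbb Ox\rangle|\}. \tag{B.1}$$

Let $v_g\in[-1,1]^S$ have entries $\langle g,\mathcal E(\cdot|s)\rangle$. Let $\Sigma=\mathbb E[v_gv_g^\top]$, and let $\hat\Sigma$ be the average of $v_gv_g^\top$ over $G$. By Hoeffding's inequality, with probability at least $1-\xi$ all entries of $\hat\Sigma-\Sigma$ are at most $(\xi/n)^2$ in absolute value. On this event, for all $\|x\|\le1$,
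$$\mathbb E|\langle g,\mathbb Ox\rangle|\le\sqrt{x^\top\Sigma x}\le\sqrt{x^\top\hat\Sigma x}+\xi/n\le\sum_{g\in G}|\langle g,\mathbb Ox\rangle|+\xi/n.$$
Together with (B.1), this proves (3.2). ∎

### B.2 Proof of Lemma 3.3

Write $n_j=n(\xi_j)$ and $q_j=q(\xi_j)$, and set
$$\xi_1=\frac{\beta}{96S^4},\qquad\xi_2=\frac{\xi_1}{2n_1q_1},\qquad d=3A^2q_1q_2,\qquad\xi_3=\Bigl(\frac{\beta\delta_0}{200S^3n_1n_2d^2}\Bigr)^2.$$
These quantities, their inverses and $n(\xi_3)$ are all at most $Y^C$.

Fix $l$ and $i$, and order the coordinates of $W_i$ as $(l,l',l'')$. By (3.3), the pair $(o_l,y)$ in (3.4) has the law of the one-step instance $(w_l,x_{i,g,g'})$, where
$$[x_{i,g,g'}]_s=\sum_{s',s''}W_i(s,s',s'')\,\langle g,\mathcal E_{l'}(\cdot|s')\rangle\,\langle g',\mathcal E_{l''}(\cdot|s'')\rangle.$$
There are at most $d$ such vectors for each $l$, and we list them as $x_1,x_2,\dots$. Except with probability $2H\delta_0$, all discriminator lists satisfy (3.2) and all runs at accuracy $\xi_3$ succeed. We work on this event. At the added steps, (3.2) is trivial.

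**From Labels to Triples:** We claim that every linear map $\Lambda$ from $\mathbb R^S$ to signed measures, of norm at most $B$, satisfies
$$\|(\Lambda\otimes\mathbb O_{l'}\otimes\mathbb O_{l''})W_i\|\le4SB\xi_1+4n_1n_2\sum_j\|\Lambda x_j\|. \tag{B.2}$$

By scaling, (3.2) holds for every $x$ supported on $\{w>0\}$ once $2\xi$ is replaced by $2\xi\sum_s|x_s|/w_s$. Let $X_1,\dots,X_S$ be signed measures on a common space with $\|X_s\|\le Bw_s$. Apply the scaled inequality pointwise to their densities and integrate. This gives
$$\Bigl\|\sum_s\mathcal E(\cdot|s)\otimes X_s\Bigr\|\le2SB\xi+2n\sum_{g\in G}\Bigl\|\sum_s\langle g,\mathcal E(\cdot|s)\rangle X_s\Bigr\|. \tag{B.3}$$
Apply (B.3) to the coordinate $l'$ with the list $G_{l'}$. Then, for each $g\in G_{l'}$, apply it to the coordinate $l''$ with the list $G'_{l''}$. The bound on $\|X_s\|$ holds both times, because $|g|\le1$ and the marginals of $W_i$ are dominated by the priors. The resulting bound is
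$$2SB\xi_1+2n_1\sum_g\Bigl(2SB\xi_2+2n_2\sum_{g'}\|\Lambda x_{i,g,g'}\|\Bigr),$$
which implies (B.2).

**Regression:** Let $\nu=\mathbb O_lw_l$, and let $b(o)$ be the posterior under the prior $w_l$. The true regression functions are $f_j(o)=\sum_sb_s(o)[x_j]_s/[w_l]_s$. They are linear in $b(o)$ with coefficients in $[-1,1]$. Put $F=(f_j)$ and $N=\mathcal N(\xi_3)$. By Definition 2.4, there is a function $\bar F$ with at most $N$ values, all with entries in $[-1,1]$, such that
$$\mathbb E_\nu\|F-\bar F\|\le d\xi_3,\qquad\mathbb E_\nu\|\hat F_l-\bar F\|\le2d\xi_3.$$
Call its values *centers*.

Use a 2-universal hash with range of size $\lceil N^2/\delta_0\rceil$. With probability at least $1-\delta_0$, it is injective on the cells that contain centers. In that case, let $\Psi(u)$ be a center whose cell has the hash recorded in $u$, or $0$ if there is none. Then
$$\|F(o)-\Psi(\phi_l(o))\|\le\|F(o)-\bar F(o)\|+d\sqrt{\xi_3}+2d\,\mathbf 1\{\hat F_l(o)\text{ and }\bar F(o)\text{ lie in different cells}\}.$$
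The shifted grid separates two points at distance $t$ with probability at most $t/\sqrt{\xi_3}$. So the right-hand side has mean at most $6d^2\sqrt{\xi_3}$ over $o$ and the shift. With probability at least $1-\delta_0$ over the shift, its mean over $o$ is at most $6d^2\sqrt{\xi_3}/\delta_0$.

Let $R^*_l$ be the conditional law of $o$ given $\phi_l(o)$ under $\nu$, chosen arbitrarily on null fibers. Then $R^*_l\phi_l(f\nu)=\mathbb E_\nu[f|\phi_l]\,\nu$. Hence $\Lambda=(\mathrm{Id}-R_l^*\phi_l)\mathbb O_l$ has norm at most $2$ and satisfies
$$\sum_j\|\Lambda x_j\|=\mathbb E_\nu\|F-\mathbb E_\nu[F|\phi_l]\|\le2\,\mathbb E_\nu\|F-\Psi\circ\phi_l\|\le12d^2\sqrt{\xi_3}/\delta_0.$$
The right-hand side of (B.2) is now at most $\beta$, which proves (c). Property (a) holds by construction. For (b), let $U=\max_l|\mathcal U_l|$, estimate every table entry to accuracy $\beta/U^3$ with total failure probability $\delta_0$, and replace negative estimates by zero.

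**Estimation:** Properties (a) and (c) are trivial. Choose a subspace of dimension at most $S$ that lies within $\xi_3$ of every returned measure $\hat m_j$. One exists, since the range of $\mathbb O_l$ qualifies. With the bases from Appendix A, the projection $\mathbb P_l=\sum_k\psi_k\langle\chi_k,\cdot\rangle$ onto it has norm at most $S$. At the added steps let $\mathbb P_l=\mathrm{Id}$.

The map $\Lambda=(\mathrm{Id}-\mathbb P_l)\mathbb O_l$ has norm at most $2S$, and $\|\Lambda x_j\|\le4S\xi_3$. By (B.2), projecting one coordinate of $\rho_i$ changes it by at most $\beta/(6S^2)$. Projecting all three therefore changes it by at most $(1+S+S^2)\beta/(6S^2)\le\beta/2$. The projected measure is a combination of at most $S^3$ known measures of norm one. Its coefficients are the means $\langle\chi\otimes\chi'\otimes\chi'',\rho_i\rangle$ of bounded statistics. Estimating each to accuracy $\beta/(2S^3)$, with total failure probability $\delta_0$, proves (b).

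In both cases the failure probability is at most $5H\delta_0$, and the episode counts follow from the choice of parameters. ∎

## C Proofs of the Upper Bounds and the Converse

### C.1 Proof of Theorems 4.1 and 4.4

Set
$$\kappa=\frac{\epsilon}{8H},\qquad\delta_0=\frac{\delta}{10HT},\qquad\eta=\frac{\kappa}{2(H+1)\gamma A^2S},\qquad\beta=\min\Bigl\{\delta_0,\ \frac{\kappa\eta}{10(H+1)T\gamma^2A^2|\mathcal I|}\Bigr\}. \tag{C.1}$$
Each round uses new episodes, so Lemma 3.3 applies conditionally on the past. With probability at least $1-\delta/2$, all $T$ summaries are valid.

Take the round $t$ given by Lemma 4.8. By Lemma 4.7, every member of $\Theta_t$ satisfies
$$\sum_{h=0}^H\mathbb E_{\theta^*,\pi_t}\mathrm{err}_h(s_{h-1})\le(H+1)\Bigl(2\gamma A^2S\eta+\frac{10T\gamma^2A^2|\mathcal I|\beta}{\eta}\Bigr)\le2\kappa. \tag{C.2}$$
Let $(\theta,R,\pi)$ be the choice made in this round. Since $(\theta^*,R^*)\in\Theta_t$, we have $J(\theta,\pi)\ge J^*-\kappa$. Apply Lemma 4.6 with $\Phi=\sum_hr_h/H$. By Definition 3.2(a), translation changes each reward by at most $\kappa$. Hence
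$$J^*-J(\theta^*,\pi_t)\le\kappa+2H\kappa+H\kappa\le\epsilon/2.$$
Run the final evaluation with failure probability $\delta/2$. The output is then $\epsilon$-optimal. The episode counts follow from Lemma 3.3, because $Y$ is polynomial in $X$.

For the second part of Theorem 4.4, all lifts are the identity, so $\Theta_t$ is a set of models. Define the distance between two models as the supremum over policies of the total variation between their trajectory laws. By convexity, deterministic policies suffice. In each round, choose two members of $\Theta_t$ and a deterministic $\pi_t$ that attain the diameter of $\Theta_t$ to within $\kappa$.

In the round given by Lemma 4.8, apply Lemma 4.6 with indicator functions $\Phi$. By (C.2), both chosen models are within $2\kappa$ of the truth under $\pi_t$. The diameter is thus at most $5\kappa\le\epsilon$. Every $\Theta_t$ contains $\theta^*$, so it suffices to output a member of the set with the smallest diameter. ∎

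### C.2 Proof of Theorem 4.5

We replace the planning phase by value iteration with a bonus, in the manner of Uehara et al. (2022). Since $\mathcal N\le S$, each alphabet has size at most $U=\lceil S^2/\delta_0\rceil(1/\kappa+2)$, whatever the value of $\beta$. The algorithm need not check which symbols are used. In the analysis we adjoin, for each unused symbol, an observation that is never emitted.

In a block MDP the observations form an MDP with kernels $P_h(\cdot|o,a)$. We extend these to observations that are never emitted by assigning them arbitrary states. Let $\nu_h$ be the law of $o_h$ under $\bar\pi_t$. For $0\le h<H$ and $a\in\mathcal A$, fix any $a'$, and let $\hat p_{h,a}(u,u')$ be $|\mathcal I|$ times the marginal of $\hat\rho_{h+1,a,a'}$ on its first two coordinates. Factor it as $\hat p_{h,a}(u)\hat P_h(u'|u,a)$. Put
$$\beta'=3|\mathcal I|\beta,\qquad b_h(u,a)=\min\{1,\ \beta'/\hat p_{h,a}(u)\}.$$

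Consider the finite MDP with transitions $\hat P_h$ and rewards $\hat r_h(u)+H\sum_ab_h(u,a)$. Here $\hat r_h\le1$ is the rounded-up reward recorded in $u$, and there is no bonus at step $H$. Let $\hat V$ be its optimal value function, so that $0\le\hat V\le2H^2A$. Let $\pi_t$ apply its optimal policy to $\phi_h(o_h)$.

For the analysis, define
$$\tilde P_h(\cdot|o,a)=R^*_{h+1}\hat P_h(\cdot|\phi_h(o),a),\qquad\varepsilon_h(o,a)=\mathrm{TV}\bigl(\tilde P_h(\cdot|o,a),P_h(\cdot|o,a)\bigr),$$
and let $\tilde\nu_{h,a}=\sum_u\hat p_{h,a}(u)R^*_h(\cdot|u)$. By Definition 3.2(b) and (c), the joint measures $\tilde\nu_{h,a}\otimes\tilde P_h$ and $\nu_h\otimes P_h$ differ by at most $\beta'$. The same then holds for their first marginals. By the triangle inequality, $\varepsilon_h(\cdot,a)$ has integral at most $\beta'$ under each of $\tilde\nu_{h,a}$ and $\nu_h$. It follows that
$$\int\varepsilon_h(o,a)\,R^*_h(do|u)\le b_h(u,a),\qquad\int\bigl(b_h(\phi_h(o),a)+\varepsilon_h(o,a)\bigr)\,\nu_h(do)\le(U+2)\beta'. \tag{C.3}$$

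**Optimism:** Telescope the true optimal value function along trajectories of $\tilde P$ under the true optimal policy. This gives
$$J^*\le\mathbb E_{\tilde P}\sum_h\bigl(r_h(o_h)+H\varepsilon_h(o_h,a_h)\bigr).$$
Under $\tilde P$, the symbols $u_h$ evolve by $\hat P$, and $o_h$ has law $R_h^*(\cdot|u_h)$ given $u_h$. The first inequality in (C.3) now gives $J^*\le\hat V_0$.

**Accuracy:** Telescope $\hat V$ along true trajectories under $\pi_t$. This gives
$$\hat V_0-J(\theta^*,\pi_t)\le H\kappa+2H^2A\sum_{h=0}^{H-1}\mathbb E_{\theta^*,\pi_t}\bar e_h(s_h),$$
where $\bar e_h(s)=\sum_a\int\bigl(b_h(\phi_h(o),a)+\varepsilon_h(o,a)\bigr)\mathcal E_h(do|s)\le2A$. By (C.3), the mean of $\bar e_h(s_h)$ under $\bar\pi_t$ is at most $A(U+2)\beta'$.

Keep $\kappa$ and $\delta_0$ from (C.1), and take
$$\eta=\frac{\kappa}{4H^2A^2S},\qquad\beta=\min\Bigl\{\delta_0,\ \frac{\kappa\eta}{6H^2A^2T(U+2)|\mathcal I|}\Bigr\}.$$
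By Lemma 4.8, some $\pi_t$ has suboptimality at most $3H\kappa\le\epsilon/2$. The final selection is as in Appendix C.1.

The algorithm consists of polynomially many runs of the protocol, evaluations of rewards, channels and predictors, rounding, hashing, and finite value iteration. The cost of evaluating a predictor does not depend on earlier rounds. Hence the running time is at most $X^C$. A polynomial-time statistical query algorithm becomes an efficient protocol when its queries are answered by randomized response. ∎

### C.3 Proof of Proposition 4.2

(i) Given a one-step instance, let the initial law be $w$, and let the actions form a grid in $[-1,1]$ with spacing at most $\xi$. The second state is rewarding with probability $1-\mathbb E[(a-y)^2|s]/4$. A user holding $(o,y)$ can simulate an episode of this POMDP under any policy.

With $f=\mathbb E[y|o]$, the value of a policy is a constant minus $\mathbb E(a-f(o))^2/4$. The best policy has $\mathbb E(a-f)^2\le\xi^2/4$, so a $\xi^2/8$-optimal policy has $\mathbb E(a-f)^2\le\xi^2$. Its mean action $\hat f(o)$ satisfies $\mathbb E|\hat f-f|\le\xi$ by Jensen's inequality.

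(ii) Let the second state be $y$. An estimate of the law of $(o,y)$ within total variation $\xi/2$ determines $m$ within $\xi$. ∎

## D Proofs for Section 4.2

### D.1 Proof of Lemma 4.6

Let $\tau_{h-1}$ be the history up to and including $a_{h-1}$. Let $[Q_h(\tau_{h-1})]_s\in[0,1]$ be the mean of $\Phi$ when $\pi$ is continued in the model $\theta$ from this history and the state $s_h=s$. Thus $Q_{H+1}=\Phi$ and
$$[Q_h(\tau)]_s=\sum_{a'}\int\mathbf 1\{\pi(\tau,o)=a'\}\,\bigl\langle Q_{h+1}(\tau,o,a'),\mathcal T^\theta_h(\cdot|s,a')\bigr\rangle\,\mathcal E_h^\theta(do|s). \tag{D.1}$$
Define $v_h=\mathbb E_{\theta^*,\pi^R}\langle Q_h(\tilde\tau_{h-1}),Z^\theta_h(\tilde o_h)\rangle$. Then $v_0$ and $v_{H+1}$ are the two expectations in the lemma.

Condition on $\tilde\tau_{h-1}=\tau$ and $s_{h-1}$. Let $\tilde\sigma_{a'}$ be the law of $(\tilde o_h,\tilde o_{h+1})$ if $a_h=a'$ is forced. Its first marginal does not depend on $a'$. On the set $\{\pi(\tau,\tilde o_h)=a'\}$, it agrees with the actual law of the pair. By (D.1) and (3.5), the conditional contribution to $v_h-v_{h+1}$ is therefore
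$$\sum_{a'}\int\mathbf 1\{\pi(\tau,o)=a'\}\,\bigl\langle Q_{h+1}(\tau,o,a'),(\mathbb D^\theta_{h,a'}\tilde\sigma_{a'})(do)\bigr\rangle.$$
Its absolute value is at most $\mathrm{err}_h(s_{h-1})$. Summing over $h$ completes the proof. ∎

### D.2 Proof of Lemma 4.7

Fix $i=(h,a,a')$, and let $p$ be the law of $s_{h-1}$ under $\bar\pi_t$. Then
$$\rho_i=\frac1{|\mathcal I|}\sum_sp(s)\,\mathcal E_{h-1}(\cdot|s)\otimes\sigma_{s,a,a'}. \tag{D.2}$$
The operator $\mathbb D^{\theta^*}_{h,a'}$ annihilates each $\sigma_{s,a,a'}$. By Definition 3.2(b) and (c), the measure $(\mathrm{Id}\otimes R^*_h\otimes R^*_{h+1})\hat\rho_i$ is within $3\beta$ of $(\phi_{h-1}\otimes\mathrm{Id}\otimes\mathrm{Id})\rho_i$. So the norm in (3.6) at $(\theta^*,R^*)$ is at most $6\gamma\beta$.

Now let $(\theta,R)\in\Theta_t$. By (3.6) and (b),
$$\|(\phi_{h-1}\otimes\tilde{\mathbb D}_{h,a'})\rho_i\|\le8\gamma\beta.$$
Apply the Markov kernel $R^*_{h-1}$ to the first coordinate and use (c). This gives $\|(\mathrm{Id}\otimes\tilde{\mathbb D}_{h,a'})\rho_i\|\le10\gamma\beta$. Next, integrate the first coordinate against $Z^{\theta^*}_{h-1}$. By (D.2),
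$$\frac1{|\mathcal I|}\sum_sp(s)\,\|\tilde{\mathbb D}_{h,a'}\sigma_{s,a,a'}\|\le10\gamma^2\beta.$$
Summing over $a$ and $a'$ proves the lemma. ∎

### D.3 Proof of Lemma 4.8

We count known states, as in Kearns and Singh (2002). Call $(h,s)$ *known* in round $t$ if one of $\pi_0,\dots,\pi_{t-1}$ reaches it with probability at least $\eta$. The states of the added steps are always known. There are $HS<T$ other pairs, so in some round $t\in[T]$ the policy $\pi_t$ reaches every unknown pair with probability less than $\eta$.

In that round, the unknown states contribute at most $S\eta B$. Each known state has probability at least $\eta/T$ under $\bar\pi_t$, which gives the second term. ∎

## E Proof of Theorem 4.3

The construction uses a hidden random test, as in Papadimitriou and Tsitsiklis (1987), and a rare disclosure of the state, as in Golowich et al. (2022). The final step is the Fourier argument for parities (Blum et al., 1994; Kasiviswanathan et al., 2011).

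**The Models:** The unknown parameter is a word $z\in\mathbb F_2^n$ of weight at least two. There are $M=2^n-n-1\ge2^{n-1}$ such words. Let
$$\nu_z(v)=2^{-n}\bigl(1-(-1)^{z\cdot v}\bigr),$$
the uniform law on $\{v:z\cdot v=1\}$. Each coordinate of $v$ is a fair bit under $\nu_z$.

In steps $1,\dots,n$ the agent enters a word $z'$. At step $n+1$ it is shown a word $v$. In steps $n+1,\dots,3n$ it enters $z''_1,v'_1,\dots,z''_n,v'_n$. Let $p=1/(4n+1)$. The initial state selects one of the following tests.

- For each $j$, with probability $2p$: store $z'_j$, and later check that $z''_j=z'_j$.
- For each $j$, with probability $2p$: store a fair bit $b$, and later check that $v'_j=b$.
- With probability $p$: check that $z''\cdot v'=1$.

The first two types need one bit of memory, which is overwritten by the outcome of the check. The last needs two bits, for the running sum and the latest $z''_j$. Thus $S=4n+4$. At step $H=3n+1$ the state is shown, and the reward is $1$ if the test was passed. All other rewards are zero.

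At each earlier step, the sensor shows the state with probability $\lambda=p/(16H)$. Otherwise it shows a blank, except at step $n+1$, where it shows $v$ with law $\ell_s(v)\nu_z(v)$. Here $\ell_s(v)=2\cdot\mathbf 1\{v_j=b\}$ for a state of the second type, and $\ell_s(v)=1$ for the other states.

**The Assumptions:** The disclosures give Assumption 2.1 with $\gamma=1/\lambda$. Each sensor has at most $2^n+S$ outputs, which bounds the ambiguity.

Extend $\ell_s$ by $\ell_s(\text{blank})=1$ and $\ell_s(s')=\mathbf 1\{s=s'\}$. Every sensor is then $\ell_s(o)$ times a factor that does not depend on $s$. So the regression function is $\sum_sx_s\ell_s(o)/\sum_sw_s\ell_s(o)$. The means of $\mathbf 1\{o=s\}$ and $y\mathbf 1\{o=s\}$ give $w$ and $x$ up to a common factor, $\lambda$ or $1$, which cancels in this ratio. Substitute estimates with $|\hat x|\le\hat w$ to obtain $\hat f$. Since $\hat f\,\mathbb O\hat w=\mathbb O\hat x$,
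$$\|\hat f\nu-m\|\le\|\hat w-w\|+\|\hat x-x\|.$$
This verifies Assumption 2.2.

**Good Policies Identify $z$:** Removing the disclosures before step $H$ changes the value of any policy by at most $H\lambda=p/16$. Without them, $v$ has law $\nu_z$ and is independent of $z'$. Given $v$, each test retains its prior probability, and $b=v_j$ in a test of the second type. With $d_{\rm H}$ the Hamming distance, the conditional failure probability is
$$2p\,d_{\rm H}(z',z'')+2p\,d_{\rm H}(v,v')+p\,\mathbf 1\{z''\cdot v'=0\}\ \ge\ p\,\mathbf 1\{z'\cdot v=0\}.$$
It vanishes when $z'=z''=z$ and $v'=v$. When $z'\ne z$, its mean is at least $p/2$.

Suppose that a policy, on seeing only blanks, enters $z$ with probability at most $1/2$. Its suboptimality is then at least $p/4-2\cdot p/16=p/8>\epsilon$. Hence no policy is $\epsilon$-optimal for two different words.

Without privacy, each sample of $v$ eliminates any given wrong word with probability $1/2$. So $O(n)$ episodes identify $z$.

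**Private Messages Do Not Identify $z$:** Let the null model use the uniform law in place of $\nu_z$. Fix a policy and a channel, and let $P_0$ and $P_z$ be the laws of the message. The likelihood ratio of a trajectory is $1-(-1)^{z\cdot v}$ if a word $v$ is shown, and $1$ otherwise. Under the null model a shown word is uniform.

Let $k_\omega(v)$ be the null probability of the message $\omega$ given that $v$ is shown. Then $P_z(\omega)-P_0(\omega)$ is $-(1-\lambda)$ times the Fourier coefficient of $k_\omega$ at $z$. Privacy gives $|k_\omega-P_0(\omega)|\le(e^\alpha-1)P_0(\omega)$ and $P_z(\omega)\ge e^{-\alpha}P_0(\omega)$. By Parseval's identity,
$$\sum_z\mathrm{KL}(P_0\|P_z)\le\sum_\omega\sum_z\frac{(P_z(\omega)-P_0(\omega))^2}{P_z(\omega)}\le e^\alpha(e^\alpha-1)^2\le9\alpha^2.$$

Consider an algorithm that uses $K$ episodes. By the chain rule, the divergence from its null transcript to its transcript under $z$ is at most $9K\alpha^2/M$ on average over $z$. The success events for different words are disjoint. By Pinsker's and Jensen's inequalities, the average success probability is at most
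$$\frac1M+\sqrt{\frac{9K\alpha^2}{2M}}.$$
Since $M\ge2^{n-1}\ge4$, this is less than $2/3$ whenever $K<2^n/(60\alpha^2)$. ∎
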